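\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Elementary Proof of Adaptive Consensus for Linear Multi-Agent
Systems on Undirected Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Li, Ren, Liu and Fu: identical
stabilizable linear agents on an undirected connected graph reach consensus
under their adaptive protocol with symmetric adaptation rates, and the
coupling weights converge. The proof rests on one scalar inequality and uses
no Laplacian matrix, spectral estimate, invariance principle or Barbalat
lemma. It also shows that the initial weights need not be symmetric. The same
argument covers leader-follower graphs, and nonlinear agents whose Lipschitz
bound holds in the norm defined by the scaling matrix of the design
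inequality. An example shows that this norm cannot in general be replaced by
the Euclidean one.
\end{abstract}

\section{Introduction}

A consensus protocol drives a group of agents to a common trajectory using
only the differences between neighboring states; see \cite{olfati} for a
survey. For general linear agents, the static protocol of \cite{li2010} needs
a coupling weight above a threshold that depends on the whole communication
graph. In \cite{delellis}, each edge of a network instead raises its own
weight in response to the disagreement across it. Building on this idea, Li,
Ren, Liu and Fu \cite[Theorem~1]{source} designed, for any stabilizable
linear agent, an adaptive protocol that achieves consensus on every
undirected connected graph.

Their proof augments the disagreement energy with the squared distances of
the weights from a target value. It then diagonalizes the graph Laplacian,
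chooses the target from the smallest nonzero eigenvalue $\lambda_2$, and
applies LaSalle's invariance principle. Later treatments of this and related
protocols \cite{dynamic,shafi,kim,chen} keep this plan. The shortest that we
know, those of \cite{dynamic} and \cite{shafi}, replace the diagonalization
by the variational characterization of $\lambda_2$, and finish with LaSalle's
principle and Barbalat's lemma, respectively.

This note proves the full theorem from the triangle inequality and the
convergence of bounded monotone functions. We measure everything by the
disagreement accumulated on the edges. The energy that the agents can gain is
at most \emph{linear} in these quantities, while the energy removed by
adaptation is \emph{quadratic} in them, so they stay bounded. This way of
bounding a gain is classical for a single high-gain adaptive loop
\cite{byrnes,ilchmann}. Its prototype is $\dot x=(a-c)x$, $\dot c=x^2$, along
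which $x^2+c^2-2ac$ is constant. Our contribution is to carry it out directly
on the network, where it makes both the spectral analysis and the stability
theorems unnecessary.

Section~II contains the complete proof. Section~III adapts it to nonlinear
agents under a scaled Lipschitz condition, and Section~IV to leader-follower
graphs. Section~V shows that, without the scaled condition, the nonlinear
statement \cite[Theorem~2]{source} is false. Section~VI concludes. All
references to \cite{source} are to its arXiv version.

We write $\|\cdot\|$ for the Euclidean norm and $X^\top$ for the transpose of
$X$. For a symmetric matrix, $X>0$ and $X<0$ denote positive and negative
definiteness. Summation indices run over $1,\dots,N$.

\section{Adaptive Consensus for Agents with General Linear Dynamics}

Let $N$ agents with states $x_i\in\mathbf{R}^n$ and inputs
$u_i\in\mathbf{R}^p$ obey
\begin{equation}\label{agent}
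\dot x_i=Ax_i+Bu_i,\qquad i=1,\dots,N.
\end{equation}
They are the nodes of an undirected graph $\mathcal G$ without loops. Put
$a_{ij}=1$ if $i$ and $j$ are adjacent, and $a_{ij}=0$ otherwise. The
protocol of \cite{source} is
\begin{equation}\label{protocol}
u_i=F\sum_j c_{ij}a_{ij}(x_i-x_j),\qquad
\dot c_{ij}=\kappa_{ij}a_{ij}(x_i-x_j)^\top\Gamma(x_i-x_j),
\end{equation}
with constant adaptation rates $\kappa_{ij}=\kappa_{ji}>0$. The agents
\emph{reach consensus} if $x_i(t)-x_j(t)\to0$ as $t\to\infty$ for all $i,j$.
The gains are obtained from a solution $P>0$ of
\begin{equation}\label{lmi}
AP+PA^\top-2BB^\top<0,
\end{equation}
which exists exactly when $(A,B)$ is stabilizable \cite{li2010}. The next
statement is \cite[Theorem~1]{source} without the assumption
$c_{ij}(0)=c_{ji}(0)$.

\begin{theorem}\label{main}
Let $\mathcal G$ be undirected and connected, let
$\kappa_{ij}=\kappa_{ji}>0$, and let $P>0$ satisfy \eqref{lmi}. Set
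$F=-B^\top P^{-1}$ and $\Gamma=P^{-1}BB^\top P^{-1}$. For all initial states
and all real initial weights, the solution of
\eqref{agent}--\eqref{protocol} exists on $[0,\infty)$, the agents reach
consensus, and every $c_{ij}$ has a finite limit.
\end{theorem}

\begin{IEEEproof}
Put $M=P^{-1}$, so that $MB=-F^\top$ and $\Gamma=F^\top F$. Multiplying the
strict inequality \eqref{lmi} by $M$ on both sides shows that, for some
$\mu>0$,
\begin{equation}\label{one}
2z^\top MAz\le-\mu z^\top Mz+2\|Fz\|^2\qquad\text{for all }z.
\end{equation}
On the maximal interval of existence, let $\bar x=\frac1N\sum_i x_i$,
$e_i=x_i-\bar x$, $y_i=Fe_i$, and
\[
V=\sum_i e_i^\top Me_i,\qquad
s_{ij}(t)=\int_0^t a_{ij}\|y_i-y_j\|^2\,dt',\qquad
s=\sum_{i<j}s_{ij}.
\]
Thus $c_{ij}=c_{ij}(0)+\kappa_{ij}s_{ij}$. Since $\sum_i e_i=0$, we may
replace $\dot{\bar x}$ by $A\bar x$ in
$\dot V=2\sum_i e_i^\top M(\dot x_i-\dot{\bar x})$. Then \eqref{one} gives
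\begin{equation}\label{energy}
\dot V\le-\mu V+2\sum_i\|y_i\|^2
-2\sum_{i,j}a_{ij}\bigl(c_{ij}(0)+\kappa_{ij}s_{ij}\bigr)y_i^\top(y_i-y_j).
\end{equation}

On each edge, $\|y_i-y_j\|\le\sqrt{\dot s}$. Following a path gives
$\|y_i-y_j\|\le N\sqrt{\dot s}$ for all $i,j$, and averaging over $j$ gives
$\|y_i\|\le N\sqrt{\dot s}$. Hence the terms of \eqref{energy} containing
$\|y_i\|^2$ or $c_{ij}(0)$ total at most $\alpha\dot s$, where
$\alpha=2N^3+2N\sum_{i\ne j}|c_{ij}(0)|$. The two terms containing
$s_{ij}=s_{ji}$ add up to $-2\kappa_{ij}s_{ij}\dot s_{ij}$. Therefore
\begin{equation}\label{key}
\dot V+\mu V\le\sum_{i<j}(\alpha-2\kappa_{ij}s_{ij})\dot s_{ij},
\end{equation}
and integration yields
\begin{equation}\label{integrated}
0\le V(t)+\mu\int_0^tV\,dt'\le
V(0)+\sum_{i<j}\bigl(\alpha s_{ij}-\kappa_{ij}s_{ij}^2\bigr).
\end{equation}

Each summand on the right is bounded above and tends to $-\infty$ as
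$s_{ij}\to\infty$. So all the $s_{ij}$ are bounded, and so is $\int_0^tV$.
The states then solve a linear equation with bounded coefficients, and the
solution exists for all $t\ge0$. The $s_{ij}$ are nondecreasing, so they
converge, and so do the $c_{ij}$. Finally, $V-\alpha s$ is bounded below and,
by \eqref{key}, nonincreasing. Thus $V$ has a limit, which is zero because
$\int_0^\infty V<\infty$. Hence every $e_i$ tends to zero.
\end{IEEEproof}

\begin{remark}
The energy $V$ and the pairing of $(i,j)$ with $(j,i)$ are shared with the
earlier proofs, and completing the squares in \eqref{integrated} would
produce a function of their augmented form. The savings are in the other two
steps. First, no target weight has to be chosen and the size of $\alpha$ is
irrelevant. The crudest form of the familiar path estimate (see, e.g.,
\cite{diaconis}) therefore replaces the Laplacian, its Kronecker products and
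its spectrum. Second, $V$ is the sum of the convergent monotone functions
$V-\alpha s$ and $\alpha s$. This replaces the limit sets behind LaSalle's
principle and the uniform continuity required by Barbalat's lemma. The last
step does use the strictness of \eqref{lmi}. The papers \cite{shafi,kim}
assume only a non-strict inequality, and obtain agreement of the outputs
along bounded solutions.
\end{remark}

\begin{remark}
The condition $c_{ij}(0)=c_{ji}(0)$ is imposed on the edge weights in
\cite{source,dynamic,shafi}, and is avoided in \cite{kim} by changing the
controller. It is not needed here because the initial weights affect only
$\alpha$. The symmetry of the rates $\kappa_{ij}$ is still used, in the
pairing that leads to \eqref{key}.
\end{remark}

\section{Adaptive Consensus for Agents with a Lipschitz Nonlinearity}

Now let the agents obey
\begin{equation}\label{nonlinear}
\dot x_i=g(x_i)+Bu_i,\qquad g(x)=Ax+D_1f(x),
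\end{equation}
where $D_1\in\mathbf{R}^{n\times n}$ and $f:\mathbf{R}^n\to\mathbf{R}^n$. For
a Lipschitz constant $\gamma>0$, the design in \cite{source} asks for $Q>0$,
$\tau>0$ and a diagonal scaling matrix $T>0$ such that
\begin{equation}\label{lmi2}
\begin{bmatrix}
AQ+QA^\top-\tau BB^\top+\gamma^2D_1TD_1^\top&Q\\ Q&-T
\end{bmatrix}<0.
\end{equation}
We allow any $T>0$, and take the Lipschitz condition in the matching norm:
\begin{equation}\label{lip}
\|T^{-1/2}(f(x)-f(x'))\|\le\gamma\|T^{-1/2}(x-x')\|
\qquad\text{for all }x,x'.
\end{equation}
When $T$ is a multiple of the identity, this is the Euclidean condition
assumed in \cite[Theorem~2]{source}. For general diagonal $T$ the Euclidean
condition is not sufficient, as Section~V shows.

\begin{theorem}\label{lipthm}
Let $\mathcal G$ and $\kappa_{ij}$ be as in Theorem~\ref{main}, and suppose
that \eqref{lmi2} and \eqref{lip} hold with $Q,T>0$ and $\tau,\gamma>0$. Then
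the conclusions of Theorem~\ref{main} hold for the agents \eqref{nonlinear}
under \eqref{protocol} with $F=-B^\top Q^{-1}$ and
$\Gamma=Q^{-1}BB^\top Q^{-1}$.
\end{theorem}

\begin{IEEEproof}
Put $M=Q^{-1}$. Taking the Schur complement in \eqref{lmi2} and multiplying
by $M$ on both sides gives, for some $\mu>0$,
\[
MA+A^\top M+\gamma^2MD_1TD_1^\top M+T^{-1}-\tau F^\top F+\mu M<0.
\]
For $z=x-x'$ and $w=f(x)-f(x')$, the Cauchy--Schwarz inequality and
\eqref{lip} give
\[
2z^\top MD_1w\le2\gamma\|T^{1/2}D_1^\top Mz\|\,\|T^{-1/2}z\|
\le z^\top\bigl(\gamma^2MD_1TD_1^\top M+T^{-1}\bigr)z.
\]
Together these yield the counterpart of \eqref{one},
\begin{equation}\label{one2}
2z^\top M\bigl(g(x)-g(x')\bigr)\le-\mu z^\top Mz+\tau\|Fz\|^2.
\end{equation}
In the formula for $\dot V$, replace $\dot{\bar x}$ by $g(\bar x)$, and apply
\eqref{one2} with $x=x_i$ and $x'=\bar x$. This gives \eqref{energy} with
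$\tau\sum_i\|y_i\|^2$ in place of $2\sum_i\|y_i\|^2$. Hence \eqref{key} and
\eqref{integrated} hold with $\tau N^3$ in place of $2N^3$ in $\alpha$. Since
$g$ is globally Lipschitz, bounded weights again exclude escape in finite
time, and the last paragraph of the proof of Theorem~\ref{main} applies.
\end{IEEEproof}

\section{Extensions}

Add a leader with $\dot x_0=g(x_0)$, where $g(x)=Ax$ in the linear case.
Agent $i$ observes the leader with a constant gain $d_i\ge0$. As in
\cite{source}, keep the law for $c_{ij}$ in \eqref{protocol}, choose
$\kappa_i>0$, and set
\begin{equation}\label{leader}
\begin{aligned}
u_i&=F\Bigl(\sum_jc_{ij}a_{ij}(x_i-x_j)+c_id_i(x_i-x_0)\Bigr),\\
\dot c_i&=\kappa_id_i(x_i-x_0)^\top\Gamma(x_i-x_0).
\end{aligned}
\end{equation}
The linear case of the next result contains \cite[Theorem~3]{source}.

\begin{theorem}
Assume the hypotheses and gains of Theorem~\ref{main} or of
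Theorem~\ref{lipthm}, and let $d_k>0$ for some $k$. Under \eqref{leader},
every solution exists on $[0,\infty)$, $x_i-x_0\to0$ for each $i$, and all
the weights $c_{ij}$ and $c_i$ have finite limits.
\end{theorem}

\begin{IEEEproof}
In both cases \eqref{one2} holds, with $\tau=2$ in the linear case. Define
$y_i$, $V$ and $s_{ij}$ as before, but from $e_i=x_i-x_0$. Put
$s_i=\int_0^td_i\|y_i\|^2\,dt'$ and $s=\sum_{i<j}s_{ij}+\sum_is_i$, so that
$c_i=c_i(0)+\kappa_is_i$. Since $\dot e_i=g(x_i)-g(x_0)+Bu_i$, we obtain
\eqref{energy} with the coefficient $\tau$ on $\sum_i\|y_i\|^2$ and with the
additional term $-2\sum_i(c_i(0)+\kappa_is_i)\dot s_i$. Now
$\|y_k\|\le\sqrt{\dot s/d_k}$, and a path from $k$ to $i$ gives
$\|y_i\|\le(N+d_k^{-1/2})\sqrt{\dot s}$. Thus, for some constant $\alpha>0$,
\[
\dot V+\mu V\le\sum_{i<j}(\alpha-2\kappa_{ij}s_{ij})\dot s_{ij}
+\sum_i(\alpha-2\kappa_is_i)\dot s_i.
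\]
This is \eqref{key} with more summands of the same form, and the conclusion
follows as before.
\end{IEEEproof}

\begin{remark}
Theorems~\ref{main} and~\ref{lipthm} also hold, for Carath\'eodory solutions,
when the $a_{ij}(t)=a_{ji}(t)\in\{0,1\}$ are measurable and the graph is
connected for almost every $t$. Indeed, $\alpha$ does not depend on the
graph, $V$ and the $s_{ij}$ are locally absolutely continuous, and
\eqref{key} holds almost everywhere. Piecewise constant switching was treated
for a related protocol in \cite[Theorem~5]{dynamic}.
\end{remark}

\section{An Example}

We show that \eqref{lip} cannot be replaced by
$\|f(x)-f(x')\|\le\gamma\|x-x'\|$, even for diagonal $T$. Write
$x_i=[x_{i1},x_{i2}]^\top$ and take
\[
A=\begin{bmatrix}-1&0\\0&-1\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
D_1=\begin{bmatrix}0&2\\0&0\end{bmatrix},\quad
f(x_i)=\begin{bmatrix}0\\x_{i1}\end{bmatrix}.
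\]
The Euclidean Lipschitz constant of $f$ is $\gamma=1$. With
$Q=T=\operatorname{diag}(5,1)$ and $\tau=1$,
\[
AQ+QA^\top-\tau BB^\top+\gamma^2D_1TD_1^\top+QT^{-1}Q
=\operatorname{diag}(-1,-2)<0,
\]
so \eqref{lmi2} holds. However, the first component of \eqref{nonlinear}
reads $\dot x_{i1}=x_{i1}$, whatever the input. Two agents whose first
components differ initially therefore drift apart.

Consequently \cite[Theorem~2]{source}, which combines the Euclidean condition
with an arbitrary diagonal $T$, is false as stated. The first inequality in
\cite[Eq.~(19)]{source} tacitly uses \eqref{lip}, which in this example holds
only for $\gamma\ge\sqrt5$. The linear theorems of \cite{source} are not
affected.

\section{Conclusion}

The adaptive consensus theorem of Li, Ren, Liu and Fu for stabilizable linear
agents on undirected connected graphs follows from the scalar inequality
\eqref{key} by elementary calculus. The proof uses symmetric adaptation rates
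but allows arbitrary initial weights. The same inequality handles
leader-follower graphs, and nonlinear agents satisfying \eqref{lmi2} and the
scaled Lipschitz condition \eqref{lip}.

\end{document}
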